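# Forgetting For Safety: The Exact Price of a Finite Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Szlak and Shamir (2021) observed that biased experience replay can make Q-learning risk averse without changing its update rule. Their scheme remembers every distinct transition it has seen. Here we determine what is possible with only $n$ transitions per state-action pair. For every spectral risk measure, we give a simple rule that replays and evicts transitions by rank, and we prove that Q-learning with this rule converges. With rewards in $[0,1]$ and deterministic next states, the learned policy loses at most $v/(n(1-\gamma))$ in risk-adjusted value, where $v$ is the fraction of replay iterations and $\gamma$ is the discount factor. A similar bound holds in every finite MDP. The bound does not depend on how rare the dangerous outcomes are. We then prove a matching lower bound, including the constant, for all rules that choose from the rewards and ranks in the buffer.

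## 1 Introduction

A learner that replays some experiences more often than others learns from a distorted version of its environment. Szlak and Shamir (2021) proposed to choose this distortion so that the resulting policy is safe. Their scheme favors the low rewards of highly variable state-action pairs. In the limit that they analyze, the value of such a pair gives weight $1-v$ to its average outcome and weight $v$ to its lowest-reward outcomes.

Two questions follow. The worst case is an extreme criterion, and one usually wants a graded one, such as the conditional value at risk (CVaR), which averages the worst $\lambda$-fraction of outcomes. Can replay produce such criteria? And what happens when the buffer is finite? The second question is especially relevant to safety, since a buffer of recent transitions seldom contains a rare catastrophe.

We answer both questions by designing the *eviction* rule together with the sampling rule. For CVaR, the rule is:

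> Replay the worst stored transition. Then evict the worst one with probability $\lambda$, and the best one otherwise.

With $n$ slots, this computes the CVaR of any outcome in $[0,1]$ with bias at most $(1-\lambda)/n$. In comparison, the empirical CVaR of $n$ recent transitions has worst-case bias of order $\min\{1,(\lambda n)^{-1/2}\}$ for small $\lambda$.

We extend the rule to every spectral risk measure, that is, to every mixture of CVaRs. We then show that it cannot be improved. Over MDPs with rewards in $[0,1]$ and deterministic next states, the best almost sure guarantee is
$$
\sup_{\text{risk measure}}\ \inf_{\text{rule}}\ \sup_{\text{MDP}}\ \big(\text{loss of the learned policy}\big)=\frac{v}{n(1-\gamma)} . \tag{1}
$$
The infimum ranges over all randomized rules that replay and evict according to the rewards and ranks in the buffer. We also give weaker lower bounds for rules that have extra memory or can read the Q-values.

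## 2 Previous work

**Experience replay.** Prioritized replay (Schaul et al., 2016) changes the sampling rule to speed up learning. Selective retention has been studied experimentally by de Bruin et al. (2018) and Isele and Cosgun (2018). Using the bias of replay to obtain safety is the proposal of Szlak and Shamir (2021). Their analysis assumes that the replay probabilities converge. Ours generally do not, because the buffer keeps changing, so we give a separate convergence proof.

**Safe reinforcement learning.** We use spectral risk measures (Kusuoka, 2001; Acerbi, 2002), nested over time as in Ruszczyński (2010). Risk-averse values can also be learned by changing the update (Mihatsch and Neuneier, 2002) or by learning auxiliary variables (Huang and Haskell, 2018). Our lower bounds concern replay and do not apply to those methods.

The closest approach applies the risk measure to a mini-batch (Ruszczyński and Yang, 2023; Patel and Ruszczyński, 2026). Levy et al. (2020) bound the resulting CVaR bias by $O(\min\{1,(\lambda n)^{-1/2}\})$, and show that Bernoulli outcomes make this tight. They obtain $O(1/n)$ when the outcome has a Lipschitz quantile function, which excludes isolated catastrophes. We obtain $1/n$ with no such assumption and no dependence on $\lambda$.

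**Finite memory.** Several of our tools are known. Munro and Paterson (1980) select from a random stream by discarding the extremes of a buffer. Grinfeld et al. (2012) study particles that are replaced by rank, by counting those below a threshold. The operator in equation (2) belongs to the family of rational Bernstein operators of Pițul and Sablonnière (2009). Lower bounds through stationary distributions go back to Hellman and Cover (1970) and Leighton and Rivest (1986). To our knowledge, the choice of eviction probabilities, the uniform $1/n$ bound and the matching lower bound are new.

## 3 Setting and algorithm

### 3.1 Setting

We consider a finite MDP with discount factor $\gamma\in(0,1)$, where the available actions may depend on the state. Each pair $(s,a)$ has finitely many outcomes $(r,s')$, with $r\in[0,1]$. Given a table $Q$, the *target* of an outcome is $y_Q(r,s')=r+\gamma\max_bQ(s',b)$.

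Let $C_\lambda(Y)$ be the mean of the lowest $\lambda$-fraction of the law of $Y$. A *spectral risk measure* is $\rho=\int C_\lambda\,d\kappa(\lambda)$, where $\kappa$ is a probability measure on $(0,1]$. Equivalently,
$$
\rho(Y)=\max Y-\int_{\min Y}^{\max Y}g\big(\Pr(Y\le x)\big)\,dx,\qquad g(p)=\int\min\{p/\lambda,1\}\,d\kappa(\lambda).
$$
The function $g$ is concave and nondecreasing, with $g(0)=0$ and $g(1)=1$.

Each online update is followed by $N\ge1$ replay iterations, so $v=N/(N+1)$. Online updates are unbiased, and the criterion we aim for is therefore
$$
\sigma(Y)=(1-v)\,\mathbb EY+v\,\rho(Y).
$$
Define $HQ(s,a)=\sigma(y_Q(r,s'))$, with the outcome drawn from $(s,a)$. Since $\sigma$ is monotone and commutes with adding constants, $H$ is a monotone $\gamma$-contraction in the maximum norm. Let $Q^*$ be its fixed point, and let $V^*(s)=\max_aQ^*(s,a)$.

For a policy $\pi$, replacing $\max_bQ(s',b)$ by $Q(s',\pi(s'))$ gives $H^\pi$, its fixed point $Q^\pi$, and $V^\pi(s)=Q^\pi(s,\pi(s))$. The *loss* of $\pi$ is $\max_s(V^*(s)-V^\pi(s))$.

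### 3.2 Q-learning with a finite buffer

Every pair has a buffer of $n\ge2$ slots, initially empty. The initial table is arbitrary.

**Algorithm 1.** On the $m$-th visit to $(s,a)$, an update with outcome $(r,s')$ sets
$$Q(s,a)\leftarrow(1-\alpha_m)Q(s,a)+\alpha_m\,y_Q(r,s').$$
The visit proceeds as follows.

1. Observe a new outcome, store it, and update with it.
2. If the buffer is full, repeat $N$ times: choose a stored outcome and update with it, or skip.
3. If the buffer is full, evict one stored outcome.

Unlike Szlak and Shamir, we replay at the pair just visited. A rule that never skips then has replay fraction $v$ at every pair, however often that pair is visited.

A *rule* makes the choices in steps 2 and 3. It is randomized, does not change with time, and is the same at all pairs. It sees the unordered buffer, with each outcome described by its reward and the rank of its current target, and it knows which outcome has just arrived. It may depend arbitrarily on $\rho,n,N$ and $\gamma$. Ranking by target is the same as ranking by signed TD error.

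Each pair has its own independent sequence of outcomes and random seeds, one per visit. Pairs are selected without knowledge of the unused entries. We assume the following throughout.

**Assumption 1.** The step sizes $\alpha_m\in(0,1]$ are deterministic and nonincreasing, with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$. Almost surely, every pair is visited infinitely often, and the sum of all step sizes used between two consecutive visits to it tends to zero.

For example, this holds with $\alpha_m=m^{-0.6}$ if the gaps between visits up to time $t$ are $O(\log t)$.

### 3.3 Convergence of Q-learning with rank rules

A *rank rule* is specified by numbers
$$0=u_0<u_1\le\dots\le u_n=1,\qquad 0=G_0\le G_1\le\dots\le G_n=1 .$$
It sorts the buffer by increasing target, breaking ties at random. It replays rank $i$ with probability $G_i-G_{i-1}$, and evicts rank $i$ with probability $u_i-u_{i-1}$. All these draws are independent.

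First hold the table fixed, so that incoming targets are independent copies of some $Y$. Fix $x$ with $p=\Pr(Y\le x)\in(0,1)$, and call a target *low* if it is at most $x$. Let $K\in\{0,\dots,n-1\}$ count the low targets retained from the previous visit. Let $I$ indicate that the new target is low, and put $J=K+I$.

A replayed target is low with probability $G_J$, and the evicted one is low with probability $u_J$. Thus $K$ is a Markov chain whose only moves are
$$
\Pr(j-1\to j)=p(1-u_j),\qquad \Pr(j\to j-1)=(1-p)u_j .
$$
State $0$ is reachable from every state and has a self-loop, so the chain converges to a unique stationary law. Taking expectations under this law, define
$$
\hat g(p)=\mathbb E\,G_J,\qquad 
\hat\rho(Y)=\max Y-\int_{\min Y}^{\max Y}\hat g\big(\Pr(Y\le x)\big)\,dx . \tag{2}
$$
The expected replayed target converges to $\hat\rho(Y)$. Let $\hat H$ be $H$ with $\hat\rho$ in place of $\rho$.

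**Theorem 1.** *For every rank rule, $\hat H$ is a $\gamma$-contraction, and Algorithm 1 converges almost surely to its fixed point $\hat Q$.*

The difficulty is that the ranking depends discontinuously on the table and may change infinitely often. However, the sorted vector of targets depends on the table in a Lipschitz way. This lets us compare the buffer with a copy in which the table is frozen. The full proof is in Appendix A.1.

## 4 Forgetting for safety

### 4.1 Quantile eviction

Let $\Lambda(t)=\inf\{\lambda:\kappa((0,\lambda])\ge t\}$ be the quantile function of $\kappa$. *Quantile eviction* is the rank rule with
$$
u_j=\Lambda(j/n)\quad(1\le j<n),\qquad G_j=g(u_j)\quad(0\le j\le n).
$$
For $\rho=C_\lambda$, this is the rule from the introduction. Taking $u_j=j/n$ instead would give uniformly random eviction and the mini-batch risk measure.

**Lemma 1.** *For quantile eviction and every $p\in(0,1)$,*
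$$0\le g(p)-\hat g(p)\le\frac{1-p}{n}.$$
*Consequently, $0\le\hat\rho(Y)-\rho(Y)\le(\mathbb EY-\min Y)/n$.*

The first inequality holds because low targets leave the buffer as often as they enter it. For the second, the numbers $u_j$ are chosen so that $g$ has a supporting line at $u_j$ with intercept $j/n$. The slopes of these lines define a potential for the chain $K$. See Appendix A.2.

**Theorem 2.** *Run Algorithm 1 with quantile eviction. Let $\Delta$ be the maximum over pairs of $\mathbb Ey_{\hat Q}-\min y_{\hat Q}$. Almost surely, every policy that is greedy infinitely often has loss at most*
$$\frac{v\,\Delta}{n(1-\gamma)} .$$
*Here $\Delta\le1$ if next states are deterministic, and $\Delta\le1/(1-\gamma)$ in general.*

The proof is in Appendix A.3. The next lemma shows that the small bias is not obtained at the cost of a long averaging time.

**Lemma 2.** *Suppose $L=\int\lambda^{-1}d\kappa(\lambda)<\infty$. Hold the table fixed, suppose $Y\in[0,1]$, and start quantile eviction with any $n-1$ possible outcomes. Let $R_t$ be the mean target under the replay distribution at visit $t$. Then*
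$$
\mathbb E\left|\frac1T\sum_{t=1}^TR_t-\rho(Y)\right|\le\frac1n+4\sqrt{\frac LT}+\frac{4nL}{T}.
$$

For CVaR, error $\varepsilon$ thus requires only $O(1/\varepsilon)$ slots and $O(1/(\lambda\varepsilon^2))$ observations. A single mini-batch with that worst-case bias has to store this order of observations at once. The proof is in Appendix A.4.

### 4.2 Limits of safe replay

We now allow arbitrary rules. When next states are deterministic, ranking by target is ranking by reward. The retained contents of each buffer then form a finite Markov chain, indexed by visits and independent across pairs. This remains true if each pair has $d$ extra bits that the rule can read and write.

Let $A_m$ be the sum of the rewards used in the updates of visit $m$, and let $B_m\in\{1,\dots,N+1\}$ be the number of these updates. Write $\bar A$ and $\bar B$ for their stationary means in the closed communicating class that the chain enters. Put $\hat r=\bar A/\bar B$.

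**Lemma 3.** *For every rule and every MDP with deterministic next states, Algorithm 1 converges almost surely to the solution of*
$$Q(s,a)=\hat r(s,a)+\gamma\max_bQ(s',b).$$

The proof is in Appendix A.5. We can now state the matching lower bound.

**Theorem 3.** *Fix $n,N,\gamma$ and $\eta>0$. There is a spectral risk measure with the following property. For every rule, there is an MDP with deterministic next states and rewards in $\{0,1\}$ in which, with probability at least $1-\eta$, the greedy policy is eventually constant and has loss at least*
$$\frac{v}{n(1-\gamma)}-\eta .$$
*For rules with $d$ extra bits per pair, the statement holds with $n2^d$ in place of $n$ in this bound, and with positive probability in place of $1-\eta$.*

Theorems 2 and 3 together prove (1). The hard risk measure gives equal weight to CVaRs at many widely separated levels. At almost every one of these catastrophe probabilities, the buffer spends nearly all its time in a single state. There are only $n$ states, so two levels whose risks differ by almost $1/n$ receive almost the same value. A small bonus then attracts the learner to the more dangerous one. See Appendix A.6.

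The order $1/n$ is also necessary for each individual CVaR.

**Theorem 4.** *Let $\rho=C_\lambda$ with $\lambda\in(0,1)$. With deterministic next states, quantile eviction has loss at most $\frac{(1-\lambda)v}{n(1-\gamma)}$. For every rule, there is a one-state MDP in which, with positive probability, the eventual loss is at least $\frac{(1-\lambda)v}{8(n+1)(1-\gamma)}$.*

The proof is in Appendix A.7.

Finally, suppose that a rule can read the table, as priorities based on the size of the TD error do. Hold the table fixed, consider a pair with a deterministic next state, and put $q=Q(s,a)-\gamma\max_bQ(s',b)$. The stationary mean increment per unit step size is $\bar A-q\bar B$. To move the value in the correct direction, it must have the sign of $\sigma(r)-q$.

**Lemma 4.** *For every $n$ and $N$, there are a spectral risk measure and a number $q\in(0,1)$ such that, for every rule that reads the table, some reward law on $\{0,\frac12,1\}$ satisfies*
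$$|\sigma(r)-q|\ge\frac{v}{25(n^2+n+3)},\qquad(\sigma(r)-q)(\bar A-q\bar B)\le0 .$$

This lemma concerns mean increments only, and we do not claim that it is tight. Its proof is in Appendix A.8.

## 5 Examples

Consider an action that pays $0$ with probability $\lambda$ and $1$ otherwise. Its CVaR at level $\lambda$ is $0$.

Under quantile eviction, $K$ is uniform on $\{0,\dots,n-1\}$ in stationarity. Reward $1$ is replayed only when $J=0$, so the bias is exactly $(1-\lambda)/n$. The mini-batch bias is $\mathbb E(1-\mathrm{Bin}(n,\lambda)/(n\lambda))_+$, which is asymptotic to $\sqrt{(1-\lambda)/(2\pi\lambda n)}$. For $\lambda=10^{-4}$, a bias of $0.01$ takes $100$ slots with quantile eviction, and about $1.6\times10^7$ with a mini-batch.

No choice of sampling probabilities gives a first-in-first-out buffer a guarantee like Theorem 2. Such a buffer contains a zero with probability at most $n\lambda$, so $\hat r\ge1-(N+1)n\lambda$, whereas $\sigma(r)\le1-v$. In a one-state MDP, offer a second action with a sure reward just below $\hat r$. As $\lambda\to0$, the loss tends to $v/(1-\gamma)$ for every $n$. This is also the limiting loss of Q-learning without replay.

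## 6 Conclusions

Replay can implement every spectral risk measure to accuracy $1/n$ with $n$ slots, provided that the buffer chooses what to forget. The resulting guarantee on the policy is exactly optimal among rules based on rewards and ranks. The optimal accuracy remains open for rules that read the Q-values, and for rules with extra memory, such as the order in which transitions arrived.

## A Appendix

For a fixed pair, let $\mathcal F_m$ and $Q^m$ be the history and the table at the start of its $m$-th visit, and let $q_m=Q^m(s,a)$. All tables are bounded by $\max\{\|Q_0\|_\infty,1/(1-\gamma)\}$. By Assumption 1, the total movement of the table over any fixed number of consecutive visits to the pair tends to zero.

### A.1 Proof of Theorem 1

We begin with a pathwise form of the usual contraction argument.

**Lemma 5.** *Let $F$ be a $\gamma$-contraction with fixed point $Q^\circ$. Suppose that for every pair and every $\zeta>0$ we can write, for large $m$,*
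$$q_{m+1}=q_m+c\,\alpha_m\big(FQ^m(s,a)-q_m+\xi_m+e_m\big),$$
*where $c>0$, the series $\sum\alpha_m\xi_m$ converges, and $\limsup|e_m|\le\zeta$. Then the table converges to $Q^\circ$.*

*Proof.* Let $D$ be the limit superior of the distance from the table to $Q^\circ$. Put $w_m=c\sum_{i\ge m}\alpha_i\xi_i$, which tends to zero, and $x_m=q_m+w_m-Q^\circ(s,a)$. Then
$$x_{m+1}=(1-c\alpha_m)x_m+c\alpha_m\big(FQ^m(s,a)-Q^\circ(s,a)+w_m+e_m\big).$$
Since $\alpha_m\to0$ and $\sum\alpha_m=\infty$, we get $\limsup|x_m|\le\gamma D+\zeta$. This holds for every pair and every $\zeta$. Hence $D\le\gamma D$, and $D=0$. ∎

Sorting is nonexpansive in the maximum norm. Therefore, for two sorted vectors at distance $\delta$:

- deleting the same rank from both leaves distance at most $\delta$;
- inserting $y$ into one and $y'$ into the other leaves distance at most $\max\{\delta,|y-y'|\}$;
- changing the entries of one by at most $\delta'$, and sorting again, leaves distance at most $\delta+\delta'$.

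Run two buffers with fixed tables $Q$ and $Q'$, using the same outcomes and the same random ranks. Their replayed targets always differ by at most $\gamma\|Q-Q'\|_\infty$. Taking limits of expectations shows that $\hat H$ is a $\gamma$-contraction.

Now let $\bar Y_m$ be the average of the $N+1$ targets used at visit $m\ge n$. Then
$$q_{m+1}=q_m+(N+1)\alpha_m\big(\bar Y_m-q_m+O(\alpha_m)\big).$$
Fix a lag $\ell$. Copy the buffer at the start of visit $m-\ell$, and run the copy with the table frozen at $Q^{m-\ell}$, using the same outcomes and ranks as the algorithm. Let $\tilde Y_m$ be its average target at visit $m$. By the three facts above, $|\bar Y_m-\tilde Y_m|$ is at most the total movement of the table over these visits. It therefore tends to zero.

In the copy, the count below each threshold follows the chain of Section 3.3. Only finitely many values of $p$ and initial counts can occur, and the targets are bounded. Hence there are constants $\zeta_\ell\to0$ such that
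$$\big|\mathbb E[\tilde Y_m\mid\mathcal F_{m-\ell}]-\hat HQ^{m-\ell}(s,a)\big|\le\zeta_\ell .$$

Put $\xi_m=\tilde Y_m-\mathbb E[\tilde Y_m\mid\mathcal F_{m-\ell}]$. Along each residue class modulo $\ell+1$, these are bounded martingale differences. Thus $\sum\alpha_m\xi_m$ converges almost surely. Since $Q^m-Q^{m-\ell}\to0$, the decomposition in Lemma 5 holds with $F=\hat H$, $c=N+1$ and $\zeta=\zeta_\ell$. As $\ell$ is arbitrary, the theorem follows. ∎

### A.2 Proof of Lemma 1

Let $K'$ be the count after eviction. We have $\mathbb E[K'-K]=p-\mathbb Eu_J$, so $\mathbb Eu_J=p$ in stationarity. By Jensen's inequality, $\hat g(p)=\mathbb Eg(u_J)\le g(p)$.

For the other direction, write $g(x)=\int_0^1\min\{x/\Lambda(t),1\}\,dt$, and define
$$\beta_j=\int_{j/n}^1\frac{dt}{\Lambda(t)}<\infty\qquad(1\le j\le n).$$
Bound the minimum by $1$ for $t\le j/n$, and by $x/\Lambda(t)$ for $t>j/n$. Both bounds are equalities at $x=u_j$. This gives
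$$
g(x)\le\frac jn+\beta_jx\quad(0\le x\le1),\qquad G_j=\frac jn+\beta_ju_j . \tag{3}
$$

Let $\Phi(K)=\beta_1+\dots+\beta_K$, with $\Phi(0)=0$, and let $\xi=G_J+\Phi(K')-\Phi(K)$.

If $I=1$, then $J=K+1$, and the count rises with probability $1-u_{K+1}$. By (3),
$$\mathbb E[\xi\mid K,I=1]=G_{K+1}+(1-u_{K+1})\beta_{K+1}=\frac{K+1}n+\beta_{K+1}.$$
If $I=0$, then $J=K$, and the count falls with probability $u_K$. Reading $u_0\beta_0$ as zero,
$$\mathbb E[\xi\mid K,I=0]=G_K-u_K\beta_K=\frac Kn .$$
Averaging over $I$ and using (3) again,
$$
\mathbb E[\xi\mid K]=\frac{K+1}n+\beta_{K+1}p-\frac{1-p}n\ \ge\ g(p)-\frac{1-p}n . \tag{4}
$$
In stationarity $\mathbb E\xi=\hat g(p)$, which proves the first claim. The second follows by integration, because $\int_{\min Y}^{\max Y}\Pr(Y>x)\,dx=\mathbb EY-\min Y$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, a policy $\pi$ that is greedy infinitely often is greedy for $\hat Q$. Thus $H^\pi\hat Q=H\hat Q$. With $e=v\Delta/n$, Lemma 1 gives
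$$H\hat Q\le\hat Q\le H^\pi\hat Q+e .$$
Iterating the first inequality gives $Q^*\le\hat Q$. Iterating the second gives $\hat Q\le Q^\pi+e/(1-\gamma)$. Hence
$$V^*(s)\le\hat Q(s,\pi(s))\le V^\pi(s)+\frac e{1-\gamma}.$$
The bounds on $\Delta$ follow from $r\in[0,1]$ and $0\le\hat Q\le1/(1-\gamma)$. ∎

### A.4 Proof of Lemma 2

Fix a threshold with $p\in(0,1)$, and let $\bar G=\frac1T\sum_tG_{J_t}$. The error in the lemma is the integral of $g(p)-\bar G$ over an interval of thresholds of length at most one. It therefore suffices to bound $\mathbb E|g(p)-\bar G|$. Note that $L\ge1$, $\beta_j\le L$ and $0\le\Phi\le nL$.

*Lower deviations.* Put $\delta_t=\Phi(K_{t+1})-\Phi(K_t)$ and $\xi_t=G_{J_t}+\delta_t$. By (3), $\mathbb E(\delta_t)_-\le\max_ju_j\beta_j\le1$. Since the $\delta_t$ telescope, $\sum_t\mathbb E|\delta_t|\le2T+nL$.

Let $Z=\sum_t(\xi_t-\mathbb E[\xi_t\mid K_t])$, a sum of martingale differences. As $\xi_t^2\le2+2L|\delta_t|$, we have $\mathbb EZ^2\le6LT+2nL^2$. By (4), $T\bar G\ge T(g(p)-1/n)+Z-nL$. Therefore
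$$\mathbb E\big(g(p)-1/n-\bar G\big)_+\le\sqrt{6L/T}+2nL/T .$$

*Upper deviations.* Let $D_t$ indicate that the evicted target is low, and let $Z'=\sum_t[(I_t-p)-(D_t-u_{J_t})]$. Then
$$\sum_t(u_{J_t}-p)=Z'+K_1-K_{T+1}.$$
It follows that $\mathbb EZ'^2\le Tp+\sum_t\mathbb Eu_{J_t}\le2Tp+n$.

Concavity gives $\bar G\le g(\frac1T\sum_tu_{J_t})$ and $g(x)-g(p)\le\min\{L,1/p\}(x-p)_+$. Hence
$$\mathbb E\big(\bar G-g(p)\big)_+\le\min\{L,1/p\}\,\frac{\sqrt{2Tp}+2n}T\le\sqrt{2L/T}+2nL/T .$$
Adding the two bounds and using $\sqrt6+\sqrt2<4$ proves the lemma. ∎

### A.5 Proof of Lemma 3

Put $W_m=\gamma\max_bQ^m(s',b)-q_m$. This sequence is bounded, $W_m$ is $\mathcal F_m$-measurable, and $W_{m+1}-W_m\to0$. Also,
$$q_{m+1}-q_m=\alpha_m\big(A_m+B_mW_m+O(\alpha_m)\big).$$

Let $X_m$ be the memory state of the pair, and consider times after it enters a closed class. The Poisson equation of this finite irreducible chain has a solution $\varphi$. Writing $\varphi_m=\varphi(X_m)$, we obtain
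$$B_m-\bar B=d_m+\varphi_m-\varphi_{m+1},$$
where the $d_m$ are bounded martingale differences. Thus
$$
\begin{aligned}
\alpha_mW_m(B_m-\bar B)={}&\alpha_mW_md_m+(\alpha_mW_m\varphi_m-\alpha_{m+1}W_{m+1}\varphi_{m+1})\\
&+(\alpha_{m+1}-\alpha_m)W_{m+1}\varphi_{m+1}+\alpha_m(W_{m+1}-W_m)\varphi_{m+1}.
\end{aligned}
$$
The first three terms have convergent sums, by martingale convergence, telescoping and monotonicity of $\alpha_m$, respectively. The last term is $o(\alpha_m)$.

The same argument applies to $\alpha_m(A_m-\bar A)$, with $1$ in place of $W_m$. Lemma 5 now applies with $c=\bar B$ and $FQ(s,a)=\hat r(s,a)+\gamma\max_bQ(s',b)$. ∎

### A.6 Proof of Theorem 3

Let $\mu_p$ be the reward law that gives $0$ with probability $p\in(0,1)$, and $1$ otherwise. Between visits, the memory of a pair with this law consists of the number of zeros among $n-1$ rewards, together with any extra bits. It has at most $M=n2^d$ states.

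**The stationary law.** Put $z=p/(1-p)$. The transition matrix is $(1-p)(P_1+zP_0)$, where $P_0$ and $P_1$ are stochastic matrices determined by the rule. The closed classes, and which of them are reachable, do not depend on $p$. Fix a reachable closed class.

If $d=0$, choose the class reachable from count zero. This class is unique: the count moves by at most one, so every state reachable from zero can reach the largest such state. The chain enters this class with probability at least $(1-p)^{n-1}\ge1-np$.

We use the Markov chain tree theorem (Leighton and Rivest, 1986). In a finite irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed to that state, of the product of the transition probabilities on the edges. In our case, these sums are proportional to polynomials in $z$ with nonnegative coefficients and degree at most $M-1$. Grouping terms by degree, the stationary law is
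$$
\sum_{j=0}^{M-1}\theta_j(p)\,\nu_j,\qquad\theta_j(p)=\frac{c_jz^j}{\sum_ic_iz^i}, \tag{5}
$$
where the numbers $c_j\ge0$ and the probability vectors $\nu_j$ do not depend on $p$.

**The risk measure.** Take an integer $k>M^2+2M$ and $\tau\in(0,1/2]$. Let $\kappa$ be uniform on the levels $p_i=\tau^i$, for $1\le i\le k$. Then
$$\frac{k-i+1}k\le g(p_i)\le\frac{k-i+2}k .$$
Since $\sigma(\mu_p)=(1-v)(1-p)+v(1-g(p))$, for $i<i'$ we have
$$
\sigma(\mu_{p_{i'}})-\sigma(\mu_{p_i})\ge v\,\frac{i'-i-1}k . \tag{6}
$$

**Two laws that the rule confuses.** Consecutive levels have values of $z$ that differ by a factor of at least $1/\tau$. So for each pair $j\ne j'$ with $c_j,c_{j'}>0$, at most one index $i$ has
$$\sqrt\tau<\theta_j(p_i)/\theta_{j'}(p_i)<1/\sqrt\tau .$$
Discard these indices, of which there are at most $M^2$. At each remaining index, the largest weight $\theta_j(p_i)$ is at least $1-M\sqrt\tau$.

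Some $j$ has the largest weight at $(k-M^2)/M$ or more of the remaining indices. Let $i<i'$ be the first and last of them. By (6),
$$
\Gamma:=\sigma(\mu_{p_{i'}})-\sigma(\mu_{p_i})\ge v\left(\frac1M-\frac{M+2}k\right). \tag{7}
$$

Under either law, the stationary distribution of the memory and the new reward is within total variation distance $(M+1)\sqrt\tau$ of $\nu_j\otimes\delta_1$. The two values of $\bar A$ therefore differ by at most $2(N+1)(M+1)\sqrt\tau$, and so do the two values of $\bar B$. Since $0\le\bar A\le\bar B$ and $\bar B\ge1$,
$$
|\hat r(p_i)-\hat r(p_{i'})|\le\omega:=4(N+1)(M+1)\sqrt\tau . \tag{8}
$$

**The MDP.** A state $s_0$ has two actions, *risky* and *safe*. Each begins its own deterministic cycle of $h+1$ steps back to $s_0$. All other states have one action.

- On the risky cycle, the first $h$ rewards have law $\mu_{p_i}$, and the last reward is $1$.
- On the safe cycle, the first $h$ rewards have law $\mu_{p_{i'}}$, and the last reward is $0$.

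By independence, all $2h$ pairs with random rewards enter the chosen class with positive probability. If $d=0$, this probability is at least $1-2hn\tau$. On this event, Lemma 3 and (8) give
$$\lim\big(Q(s_0,\text{risky})-Q(s_0,\text{safe})\big)\ge\gamma^h-\frac\omega{1-\gamma}.$$
If the right side is positive, the greedy policy is eventually risky. Comparing it with the safe policy shows that its loss is at least
$$
\frac1{1-\gamma^{h+1}}\left(\frac{1-\gamma^h}{1-\gamma}\,\Gamma-\gamma^h\right).
$$

By (7), we can choose $h$ and $k$ so that this is at least $v/(M(1-\gamma))-\eta$. Then choose $\tau$ so that $\omega<(1-\gamma)\gamma^h$ and $2hn\tau\le\eta$. These choices do not depend on the rule, so neither does $\kappa$. ∎

### A.7 Proof of Theorem 4

*Upper bound.* By the argument of Appendix A.3, it suffices to show $g-\hat g\le(1-\lambda)/n$. For $p\ge\lambda$, this follows from Lemma 1.

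Let $p<\lambda$. Here $\hat g(p)=\Pr(J\ge1)$, and the identity $\mathbb Eu_J=p$ reads $\lambda\hat g(p)+(1-\lambda)\Pr(J=n)=p$. Thus
$$g(p)-\hat g(p)=\frac{1-\lambda}\lambda\,p\,\Pr(K=n-1).$$
Successive stationary probabilities of $K$ have ratio $p(1-\lambda)/((1-p)\lambda)<1$. Hence $\Pr(K=n-1)\le1/n$, which gives the bound.

*Lower bound.* Use the laws $\mu_p$ and a reachable closed class, as in Appendix A.6. Let $a$ be the stationary fraction of replay iterations that use reward $1$, and let $b$ be the fraction that are skipped. Then $\bar A=1-p+Na$ and $\bar B=N+1-Nb$. Define
$$
f(p)=\frac{\hat r(p)-(1-v)(1-p)}v=\frac{Na+v(1-p)b}{v\bar B}.
$$
With this definition, $\hat r(p)-\sigma(\mu_p)=v\big(f(p)-(1-p/\lambda)_+\big)$.

By (5), each of $a$, $b$ and $\bar B$ is a polynomial in $z$ of degree at most $n$ with nonnegative coefficients, divided by $(1+z)\sum_ic_iz^i$. So $f$ is a ratio of polynomials with nonnegative coefficients and degree at most $n+1$. For $p'<p$, with odds $z'<z$, this implies
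$$f(p')\le(z/z')^{n+1}f(p).$$

Take $\varepsilon=(1-\lambda)/(8(n+1))$, $p=\lambda$ and $p'=\lambda(1-4\varepsilon)$. Then
$$\frac z{z'}=\frac{1+4\lambda\varepsilon/(1-\lambda)}{1-4\varepsilon}\le\exp\left(\frac{8\varepsilon}{1-\lambda}\right)=\exp\left(\frac1{n+1}\right).$$
If $|\hat r-\sigma|\le v\varepsilon$ held at both $p$ and $p'$, we would have $3\varepsilon\le f(p')\le\exp(1)f(p)\le\exp(1)\varepsilon$, which is false.

So one of the two laws has $|\hat r-\sigma|>v\varepsilon$. In a one-state MDP, offer this law and a sure reward $c$ strictly between $\hat r$ and $\sigma$, with $|c-\sigma|>v\varepsilon$. By Lemma 3, with positive probability the learner eventually prefers the wrong action. Its loss is then $|c-\sigma|/(1-\gamma)$. ∎

### A.8 Proof of Lemma 4

With three possible rewards, the retained buffer has $M=n(n+1)/2$ states. For small $\tau>0$, let $g$ interpolate linearly between $(0,0)$ and the points
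$$\left(\tau2^i,\ \frac{i+M+2}{2M+3}\right),\qquad -M-1\le i\le M+1,$$
and let $g=1$ afterwards. This function is concave and piecewise linear, so it defines a finite mixture of CVaRs.

Consider the laws with $\Pr(r=0)=\tau/t$ and $\Pr(r\le\frac12)=\tau t$, where $t=2^{l/2}$ and $1\le l\le2M+2$. They satisfy
$$\rho(r)=1-\tfrac12\big(g(\tau/t)+g(\tau t)\big).$$
The sum in parentheses equals $(2M+4)/(2M+3)$ for even $l$. For odd $l$, it is smaller by $(3-2\sqrt2)/(2M+3)$. Also, $\mathbb Er\to1$ as $\tau\to0$.

Since $(3-2\sqrt2)/4>1/25$, for small $\tau$ there is a $q$ such that $\sigma(r)-q$ alternates in sign with $l$ and always has magnitude at least $v/(25(2M+3))$. Note that $2M+3=n^2+n+3$.

Fix a table with this value of $q$, and a reachable closed class of the buffer chain. All the laws have the same support, so the class is common to them. By the tree theorem, $\bar A-q\bar B$ is a polynomial of degree at most $M$ in the reward probabilities, divided by a positive quantity. Along our family, it therefore has the sign of a polynomial in $t$ of degree at most $2M$. Such a polynomial cannot alternate strictly in sign at $2M+2$ points. Hence one of the laws has $(\sigma(r)-q)(\bar A-q\bar B)\le0$. ∎
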